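# Counterfactual Learning without Propensity Scores When the Logging Policy Is Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a policy be evaluated from a bandit log that records no propensity scores, with no assumption on how rewards depend on contexts? For an arbitrary logging policy, Robins and Ritov showed that it cannot. We show that it can when the logging policy was learned from data, and we determine exactly when. Suppose that an exploring algorithm learns from binary rewards for $N$ unrecorded rounds, after which one round in $r$ is recorded until there are $T$ records. Uniformly consistent evaluation is possible if and only if $\log(T/(N+1))/\log(2r)\to\infty$. For $r=1$, the minimax mean squared error has order $\min\{1,(N+1)/T\}$. For every $r\ge2$, it decays at best logarithmically. The upper bounds need only a list of candidate algorithms, which may be exponentially long. They hold although neither the propensity score nor the reward function can be estimated.

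## 1 Introduction

A bandit system shows each user the actions it has learned to prefer, so its log is a biased sample of rewards. Off-policy evaluation removes this bias with the propensity score, the probability with which the logged action was chosen. Many logs omit the score. Recomputing it would require the system's random seed and all of its training data, including rounds that were never stored.

Narita, Yasui, and Yata (2019), following Hirano, Imbens, and Ridder (2003), recommend an estimated score and allow the logging policy to be unknown. Their analysis treats the learned policy as a fixed function and requires an accurate estimate of it. With rich contexts, such an estimate need not exist. Robins and Ritov (1997) show that if the score and the reward function are both unrestricted, no estimator of the policy value is uniformly consistent.

Existing guarantees therefore restrict one of these two functions. They assume smoothness (Robins et al. 2009), a Donsker reward class (Hirshberg and Wager 2021), or consistent first-step estimators (Chernozhukov et al. 2018). Ma et al. (2022) quantify the cost of an unknown score with many actions. Strehl et al. (2010) allow unknown time-varying policies, provided that these were not trained on the evaluation data. Work on adaptive logs uses recorded scores (Hadad et al. 2021; Guo and Xu 2026) or a convergent policy that can be estimated (Kato, Yasui, and McAlinn 2020).

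**Method.** We use a fact that is lost when the learned policy is treated as fixed: *a bandit algorithm knows about rewards only through its code and its data*. We impose no smoothness, sparsity, or convergence condition. We assume that the algorithm belongs to a known library, such as all programs of a given length. Its seed and its first $N$ rounds are hidden, and afterwards only every $r$-th round is recorded.

> **Theoretical Result 1.** Policy values can be estimated consistently from $T$ records, uniformly over all distributions of contexts and rewards, if and only if $\log(T/(N+1))/\log(2r)\to\infty$.

Thus one round in a hundred suffices, even though the algorithm always has a hundred times as much data as the analyst. The speed of convergence depends sharply on whether any rounds are skipped.

> **Theoretical Result 2.** If $r=1$, the minimax mean squared error has order $\min\{1,(N+1)/T\}$.

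> **Theoretical Result 3.** If $r\ge2$ is fixed and $N\le\sqrt T$, it lies between $(\log T)^{-26}$ and $\log\log T/\log T$, up to constants.

To our knowledge, this is the first characterization of when learning by the logger can substitute for assumptions on the score and the rewards. The closest idea is the observation that the Robins–Ritov difficulty disappears under priors making the two functions independent (see Ritov et al. 2014). A learned policy is not independent of the rewards, and our results measure how much dependence learning can create.

We borrow several tools. The consistency proof uses an energy increment across scales, as in regularity lemmas (Alon et al. 2000; Trevisan, Tulsiani, and Vadhan 2009). Protecting a regression against a given class of scores is the idea behind multicalibration and universal adaptability (Hébert-Johnson et al. 2018; Kim et al. 2022). Here, however, the class need not contain or approximate the true score. Result 2 combines an information bound on selection bias (Russo and Zou 2016) with a conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). The lower bounds apply the Robins–Ritov construction repeatedly.

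**Application.** The results indicate what a system should store. Without scores, an evenly spaced 1% of its history permits uniformly consistent evaluation, whereas the most recent 99% does not. These are statements about information: our estimators are not computationally efficient, and we report no experiments.

## 2 Setup

### 2.1 Data Generating Process

There are $K\ge2$ actions, $\mathcal A=\{0,\dots,K-1\}$. Contexts lie in a countable set $\mathcal X$, on which none of our bounds depend. Potential rewards $Y(a)$ are binary, as with clicks. The distribution $G$ of $(Y(\cdot),X)$ is unknown and unrestricted. Write $\mu(x,a)=\mathbb E[Y(a)\mid X=x]$.

An *algorithm* is a measurable map $F(\omega,h,x)\in\Delta(\mathcal A)$. Its inputs are a seed $\omega\in[0,1]$, a history $h$ of context–action–reward triples, and a context $x$. The log arises as follows.

- The seed $\omega$ is drawn once, uniformly at random.
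- In each round, $(Y(\cdot),X)$ is drawn independently from $G$. An action $A$ is drawn from $F(\omega,h,X)$, and $(X,A,Y(A))$ is appended to $h$.
- Only rounds $N+r,N+2r,\dots,N+Tr$ are recorded. We write $(X_t,A_t,Y_t)$ for the $t$-th record.

The analyst knows $N\ge0$ and $r\ge1$. The seed, the other rounds, and all action probabilities are hidden.

**Assumption 1.** Every action has probability at least $\underline p$ under $F(\omega,h,x)$, for all $\omega,h,x$. Here $0<\underline p\le1/(2K)$.

**Assumption 2.** $F$ belongs to a known finite library $\mathcal L$ of algorithms satisfying Assumption 1.

**Example 1 (Batched bandits).** $F$ may be $\epsilon$-Greedy, or Thompson Sampling with a probability floor, built on any periodically retrained model. The seed covers initialization and training noise. The fitted models need not converge.

**Example 2 (Unknown code).** $\mathcal L$ may consist of all programs of at most $b$ bits that define such an algorithm. Then $\log|\mathcal L|\le b+1$, and the analyst needs no other knowledge of the system.

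Neither $\mu$ nor the score can be estimated uniformly in this model. The former is arbitrary, and the seed can encode an independent action probability for every context.

### 2.2 Parameters of Interest

Let $\Pi$ be a finite class of policies $\pi:\mathcal X\to\Delta(\mathcal A)$, with values $V^\pi=\mathbb E\sum_a\pi(a|X)Y(a)$. We measure accuracy by
$$\mathrm{MSE}=\mathbb E\max_{\pi\in\Pi}(\hat V^\pi-V^\pi)^2 .$$
Our upper bounds depend on
$$H=1+N+\lceil\log|\mathcal L|+\log|\Pi|\rceil .$$
Our lower bounds hold for a single policy and a known algorithm. They concern the minimax risk
$$R(T,N,r)=\sup_{\mathcal X,F,\pi}\ \inf_{\hat V}\ \sup_G\ \mathbb E(\hat V-V^\pi)^2,$$
where $\hat V$ may be randomized and may depend on $F$. Throughout, $c$ and $C$ are positive constants depending only on $K$ and $\underline p$.

## 3 Consistent Value Estimation

We begin with logs that skip no round after the first $N$. Proofs are collected in Appendix B.

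**Theorem 1 (Unbroken Logs).** *Under Assumptions 1 and 2 with $r=1$, some estimator has $\mathrm{MSE}\le CH/T$ for every $G$ and every $F\in\mathcal L$. Conversely, for every $r\ge1$,*
$$R(T,N,r)\ge c\min\{1,(N+1)/T\}.$$

The upper bound rests on inverse probability weighting with a score that averages over everything hidden. Each hidden reward carries at most one bit. A hidden context can carry far more, since the distribution of contexts may itself reveal $\mu$. The proof shows that the contexts in the log cancel this advantage.

When $r\ge2$, hidden rounds are at least as numerous as recorded ones, and this counting argument gives nothing. We instead build a regression model from simulated runs of the algorithm.

A *block* $U=(\omega,x_1,\dots,x_M)$ consists of a seed and a list of contexts. Let $\mathcal P(U)$ be the set of scores $p(x,a)=F(\omega,h,x)_a$, where $F\in\mathcal L$ and $h$ is any history of length less than $M$ with contexts $x_1,x_2,\dots$ and arbitrary actions and rewards. For a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$ and an integer $J\ge1$, define
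$$
\begin{aligned}
\Phi(\mathcal F,U)={}&\{f+\tfrac12p\cdot(f'-f):\ f,f'\in\mathcal F,\ p\in\mathcal P(U)\}\\
&\cup\{[f+\tfrac iJ\pi]:\ f\in\mathcal F,\ \pi\in\Pi,\ i=-J,\dots,J\}.
\end{aligned}
$$
Products are pointwise, and $[\cdot]$ clips to $[0,1]$. Put
$$\Gamma=5KrJ^2,\qquad n_j=HJ^2\Gamma^j,\qquad M_j=N+rn_j .$$
The estimator has three steps.

1. Form blocks $U_0,\dots,U_{J-1}$ from fresh seeds and disjoint sets of contexts in the second half of the log, giving $M_j$ contexts to $U_j$. Set $\mathcal F_0=\{0\}$ and $\mathcal F_{j+1}=\Phi(\mathcal F_j,U_j)$.
2. For $j<J$, let $\hat f_j$ minimize $\sum_{t\le n_j}(Y_t-f(X_t,A_t))^2$ over $f\in\mathcal F_j$.
3. Report
$$\hat V^\pi=\frac1J\sum_{j=0}^{J-1}\hat V_j^\pi,\qquad \hat V_j^\pi=\frac1{n_j}\sum_{t\le n_j}\sum_a\pi(a|X_t)\hat f_j(X_t,a).$$

**Theorem 2 (Subsampled Logs).** *Under Assumptions 1 and 2, if $H(5KrJ^2)^J\le T$, this estimator has $\mathrm{MSE}\le C/J$ for every $G$ and every $F\in\mathcal L$.*

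### 3.1 Inconsistent and Slow Value Estimation

Both the growth condition and the logarithmic nature of this guarantee are unavoidable.

**Theorem 3 (Limits of Subsampled Logs).**

1. *For each integer $L\ge1$ there is $c_L>0$ such that $R(T,N,r)\ge c_L$ whenever $T\le(N+1)(2r)^L$.*
2. *For all $r\ge2$, $N\ge0$ and $T\ge2$, we have $R(T,N,r)\ge c(\log T)^{-26}$.*

In both constructions, the algorithm uses private knowledge of the rewards to bias its log. Later records would ordinarily expose that knowledge. By then, however, the algorithm has learned something new, which it uses to bias the later records in turn.

**Corollary 1.** *Along any sequence of triples $(T,N,r)$,*
$$R(T,N,r)\to0\quad\Longleftrightarrow\quad\frac{\log(T/(N+1))}{\log(2r)}\to\infty .$$
*For fixed $r\ge2$, $N\le\sqrt T$, and large $T$,*
$$c(\log T)^{-26}\le R(T,N,r)\le C\,\frac{\log\log T}{\log T}.$$

### 3.2 Why Can Simulated Scores Replace the True Ones?

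The simulated scores may look nothing like the true scores. What matters is that a simulated block has the same distribution as the algorithm's actual seed and contexts.

Suppose that the true scores bias the regression at stage $j$. They must then be correlated with a part of $\mu$ that $\mathcal F_j$ misses, so adding them to $\mathcal F_j$ would improve its fit. Adding simulated scores improves the fit by the same amount on average. The total possible improvement is bounded, so most stages are nearly unbiased, and averaging over stages dilutes the others.

## 4 Bounding the Estimation Error

The guarantees hold in finite samples, so inference needs no variance estimate. Let $b$ be the bound on the MSE in Theorem 1 or 2. By Markov's inequality, the intervals $\hat V^\pi\pm\sqrt{b/\alpha}$ cover all the values $V^\pi$ simultaneously with probability at least $1-\alpha$.

The same bound controls policy optimization. A maximizer $\hat\pi$ of $\hat V^\pi$ loses at most twice the largest estimation error, so
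$$\mathbb E\Big[\max_{\pi\in\Pi}V^\pi-V^{\hat\pi}\Big]\le2\sqrt b .$$

## 5 Application to Log Design

Table 1 compares ways of storing a history of $n$ rounds. The first row is the usual variance bound for inverse probability weighting. The other rows follow from Theorems 1–3.

| Stored rounds | Scores stored | Minimax MSE, up to constants |
|---|---|---|
| Any fixed $T$ rounds | Yes | at most $1/T$ |
| All but the first $\sqrt n$ | No | $n^{-1/2}$ |
| Every second, or every hundredth | No | between $(\log n)^{-26}$ and $\log\log n/\log n$ |
| The last 99% | No | bounded away from zero |
| $n^{0.99}$ evenly spaced | No | bounded away from zero |

*Table 1: Accuracy attainable without assumptions on rewards.*

The lower bounds concern worst-case algorithms, and a particular system may be easier to evaluate. They show that an evaluation based on a recent window and estimated scores needs further assumptions about the algorithm or the rewards.

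## 6 Conclusion

That a logging policy was learned from data can be enough to make it correctable. We have characterized when this is so (Corollary 1) and found the minimax rate for unbroken logs (Theorem 1). Skipping every other round changes the rate from polynomial to logarithmic (Theorem 3).

Three questions remain open. The first is the exact power of the logarithm. The second is whether a secret random recording schedule permits faster rates, since our lower bounds use a schedule fixed in advance. The third is which algorithms admit computationally efficient estimators.

## References

Alon, N.; Fischer, E.; Krivelevich, M.; and Szegedy, M. 2000. Efficient testing of large graphs. *Combinatorica* 20.

Chernozhukov, V.; et al. 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Fan, K. 1953. Minimax theorems. *PNAS* 39.

Guo, Y., and Xu, Z. 2026. Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

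Hadad, V.; Hirshberg, D.; Zhan, R.; Wager, S.; and Athey, S. 2021. Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

Hébert-Johnson, Ú.; Kim, M.; Reingold, O.; and Rothblum, G. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Hirano, K.; Imbens, G.; and Ridder, G. 2003. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

Hirshberg, D., and Wager, S. 2021. Augmented minimax linear estimation. *Annals of Statistics* 49.

Kato, M.; Yasui, S.; and McAlinn, K. 2020. The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.

Kim, M.; Kern, C.; Goldwasser, S.; Kreuter, F.; and Reingold, O. 2022. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS* 119.

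Ma, C.; Zhu, B.; Jiao, J.; and Wainwright, M. 2022. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Narita, Y.; Yasui, S.; and Yata, K. 2019. Efficient counterfactual learning from bandit feedback. *AAAI*.

Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Ritov, Y.; Bickel, P.; Gamst, A.; and Kleijn, B. 2014. The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science* 29.

Robins, J., and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J.; Tchetgen Tchetgen, E.; Li, L.; and van der Vaart, A. 2009. Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

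Russo, D., and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Strehl, A.; Langford, J.; Li, L.; and Kakade, S. 2010. Learning from logged implicit exploration data. *NeurIPS*.

Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

# Appendices

## A Auxiliary Results

We use the following minimax theorem (Fan 1953). If $\psi(e,P)$ is convex and continuous in $e$ on a compact convex set, and affine in $P$ on a convex set, then $\min_e\sup_P\psi=\sup_P\min_e\psi$.

**Lemma 1.** *Under a law $\mathbb Q$, let each of $Z_1,\dots,Z_m$ be an average of $n$ martingale differences, each conditionally confined to an interval of length $b$. Then for any law $\mathbb P$,*
$$\mathbb E_{\mathbb P}\max_iZ_i^2\le\frac{b^2}{n}\big(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log(\sqrt2\,m)\big).$$

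*Proof.* Hoeffding's lemma gives $\mathbb E_{\mathbb Q}e^{\lambda Z_i}\le e^{\lambda^2b^2/(8n)}$. Averaging over $\lambda\sim\mathcal N(0,2n/b^2)$ gives $\mathbb E_{\mathbb Q}e^{nZ_i^2/b^2}\le\sqrt2$. Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}\xi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\xi$ to $\xi=n\max_iZ_i^2/b^2$. ∎

All lower bounds use the following conventions.

- The target policy always plays action 0.
- The *signed reward* $2Y-1$ has mean $g(x)$ under action 0 and mean zero under the other actions. Hence $V=(1+\mathbb Eg(X))/2$.
- To *tilt by* $\tau$ is to play action 0 with probability $(1+\tau)/K$ and split the remainder evenly. Tilts are truncated to $[-\frac12,\frac12]$, so Assumption 1 holds.
- Where no tilt is specified, play is uniform.

Given the context, the probability $\varphi(\tau,g)$ of any action–reward pair is an affine function of $\tau$ and $(1+\tau)g$.

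**Lemma 2 (Masking).** *Let $\nu$ be symmetric with $\kappa=\mathbb E|\nu|>0$. Let $u,w$ be constants with $|w|\le\kappa/2$ and $|u+w+\nu|\le1$. If $\tau=-w\,\mathrm{sign}(\nu)/\kappa$, then $\mathbb E\varphi(\tau,u+w+\nu)=\varphi(0,u)$.*

*Proof.* We have $\mathbb E\tau=0$ and $\mathbb E[(1+\tau)(u+w+\nu)]=u+w+\mathbb E[\tau\nu]=u$. ∎

We say that this tilt *masks $w$ with $\nu$*.

**Lemma 3.** *Suppose that, under some prior on $G$, the pair $(\mathrm{log},V)$ is within total variation distance $\alpha$ of a pair $(\mathrm{log}',V_0+\eta S)$, where $S$ is a fair sign independent of $(\mathrm{log}',V_0)$. Then every estimator has Bayes risk at least $(\frac12-\alpha)\eta^2$.*

*Proof.* For the second pair, any estimate is at distance at least $\eta$ from one of two equally likely values. For the first pair, an error of at least $\eta$ therefore has probability at least $\frac12-\alpha$. ∎

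## B Proofs

### Proof of Theorem 1

**Upper bound.** We may assume $T\ge2$. There are countably many possible logs, so estimators with values in $[0,1]^\Pi$ form a compact convex set in the product topology. The MSE is convex in the estimator, and continuous by dominated convergence. By the minimax theorem, it suffices to bound the Bayes risk for each finitely supported prior on $(G,F)$. Fix such a prior, and let $\mathbb P$ be the resulting law.

Let $n=\lfloor T/2\rfloor$. Let $\mathbf x$ be the contexts, and $\mathbf y\in\{0,1\}^{nK}$ the potential rewards, of the first $n$ records. Let $Q_0$ and $\mathbf y_0$ be the contexts and potential rewards of the $N$ hidden rounds.

If $N\ge1$, form $m=\lfloor(T-n)/N\rfloor$ disjoint lists $Q_1,\dots,Q_m$ of length $N$ from the last $T-n$ recorded contexts. The lists $Q_0,\dots,Q_m$ are exchangeable given $(\mathbf x,\mathbf y)$. The chain rule for mutual information gives
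$$\sum_{k=0}^mI(\mathbf y;Q_0\mid\mathbf x,Q_1,\dots,Q_k)=I(\mathbf y;Q_0,\dots,Q_m\mid\mathbf x)\le nK\log2 .$$
Since $m+1\ge n/N$, some $W=(Q_1,\dots,Q_k)$ satisfies
$$I(\mathbf y;Q_0\mid\mathbf x,W)\le NK\log2 .\tag{1}$$
If $N=0$, take $W$ empty, and (1) is trivial.

Define a reference law $\mathbb Q$ as follows. Draw $(\mathbf x,\mathbf y,W)$ as under $\mathbb P$. Draw $Q_0$ from $\mathbb P(\cdot\mid\mathbf x,W)$, independently of $\mathbf y$. Draw $\mathbf y_0$, $F\in\mathcal L$ and $\omega$ independently and uniformly. Then run the algorithm for $N+n$ rounds. The two laws generate the seed and the actions in the same way, so (1) gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2NK\log2+\log|\mathcal L| .\tag{2}$$

Let $q_t(a)=\mathbb Q(A_t=a\mid\mathbf x,\mathbf y,W,A_1,\dots,A_{t-1})$, which is at least $\underline p$. Under $\mathbb Q$, the algorithm, its seed and its hidden history are independent of $\mathbf y$ given $(\mathbf x,W)$. Given these objects, the probability of $A_1,\dots,A_t$ involves $\mathbf y$ only through $Y_1,\dots,Y_{t-1}$. By Bayes' rule, $q_t$ is therefore a function of the log. Define
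$$\hat V^\pi=\frac1n\sum_{t\le n}\frac{\pi(A_t|X_t)Y_t}{q_t(A_t)},\qquad \bar V^\pi=\frac1n\sum_{t\le n}\sum_a\pi(a|X_t)Y_t(a).$$
Under $\mathbb Q$, the difference $\hat V^\pi-\bar V^\pi$ is an average of martingale differences with ranges of length $1/\underline p$. Lemma 1 and (2) give $\mathbb E_{\mathbb P}\max_\pi(\hat V^\pi-\bar V^\pi)^2\le CH/n$. Given $G$, Lemma 1 also gives $\mathbb E\max_\pi(\bar V^\pi-V^\pi)^2\le H/n$. Clipping $\hat V^\pi$ to $[0,1]$ cannot increase its error, which proves the upper bound.

**Lower bound.** First take uniform play and $g\equiv S/(4\sqrt T)$ for a fair sign $S$. By Pinsker's inequality, the log given $S$ is within total variation distance $\frac14$ of the log for $g\equiv0$. Lemma 3 gives $R\ge c/T$.

Now let $N\ge1$. Draw $S$ and $\theta\in\{\pm1\}^{2T^2}$ uniformly. With probability $1/(2T)$, the context is the *key* $(S,\theta)$, at which $g=0$. Otherwise it is a uniform pair $(\sigma,z)\in\{\pm1\}\times\{1,\dots,2T^2\}$, with $g=S/4+\sigma\theta_z/2$. Thus $V=\frac12+\eta S$ with $\eta\ge1/16$.

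If the key appears in the first $N$ rounds, the algorithm afterwards masks $S/4$ with $\sigma\theta_z/2$. This happens with probability at least $\frac14\min\{1,N/T\}$. Independently, with probability at least $\frac14$, the log contains no key and no repeated $z$. Both events are independent of $(S,\theta)$. On their intersection, the values $\theta_z$ in the records are independent fair signs, so Lemma 2 makes the log independent of $S$. Applying Lemma 3 conditionally gives $R\ge c\min\{1,N/T\}$. ∎

### Proof of Theorem 2

Put $\lambda_j=H\Gamma^j$, so that $n_j=J^2\lambda_j$ and $M_j\le2rJ^2\lambda_j\le\lambda_{j+1}/5$. Hence $\sum_{j<J}M_j\le T/4$. The blocks therefore fit in the second half of the log, and all regressions use only the first half.

We have $|\mathcal P(U_j)|\le|\mathcal L|(2K)^{M_j}$. If $\log|\mathcal F_j|\le\lambda_j$, then
$$\log|\mathcal F_{j+1}|\le2\lambda_j+\log(|\mathcal L||\Pi|)+M_j\log(2K)+\log(2J+2)\le\lambda_{j+1}.$$
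By induction, $\log|\mathcal F_j|\le\lambda_j$ for all $j$.

Write $\langle f,f'\rangle=\mathbb E\sum_af(X,a)f'(X,a)$ for a fresh context $X$, with associated norm $\|\cdot\|$. Then $V^\pi=\langle\pi,\mu\rangle$ and $\|\pi\|\le1$. Define
$$e_j=\mathbb E\min_{f\in\mathcal F_j}\|\mu-f\|^2\in[0,K].$$

Fix $j<J$. Let $\tilde U$ consist of the algorithm's true seed and the contexts of its first $M_j$ rounds, recorded or not. Let $f^*$ minimize $\|\mu-f\|$ over $\mathcal F_j$, and put
$$\Delta=\|\mu-f^*\|^2-\min_{f\in\Phi(\mathcal F_j,\tilde U)}\|\mu-f\|^2 .$$
The class $\mathcal F_j$ is built from later contexts and fresh seeds. It is therefore independent of the true seed and the first $M_j$ rounds. In particular, $(\mathcal F_j,\tilde U)$ has the same law as $(\mathcal F_j,U_j)$, so
$$\mathbb E\Delta=e_j-e_{j+1}.\tag{3}$$

*The function $f^*$ gives nearly correct values.* Let $v=\langle\pi,\mu-f^*\rangle\in[-1,1]$, and let $\eta=i/J$ be the grid point nearest to $v$. Clipping only brings a function closer to $\mu$. Comparing $f^*$ with $[f^*+\eta\pi]$ therefore gives $\Delta\ge2\eta v-\eta^2=v^2-(\eta-v)^2$. Hence
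$$\max_\pi\langle\pi,\mu-f^*\rangle^2\le\Delta+J^{-2}.\tag{4}$$

*The fit $\hat f_j$ is close to $f^*$.* Let $p_t(x,a)$ be the true score function at record $t\le n_j$. It belongs to $\mathcal P(\tilde U)$. For $f\in\mathcal F_j$, let
$$\xi_t(f)=(Y_t-f(X_t,A_t))^2-(Y_t-f^*(X_t,A_t))^2\in[-1,1].$$
Given $\mathcal F_j$, the true seed and all earlier rounds, its mean is
$$\bar\xi_t(f)=\langle p_t(f-f^*),f-f^*\rangle-2\langle p_t(f-f^*),\mu-f^*\rangle .$$
Let $Z=\max_{f\in\mathcal F_j}n_j^{-1}\sum_{t\le n_j}(\bar\xi_t(f)-\xi_t(f))$. Lemma 1 gives $\mathbb EZ\le3/J$.

Write $\delta=\hat f_j-f^*$, and set
$$D=\frac1{n_j}\sum_{t\le n_j}\langle p_t\delta,\delta\rangle,\qquad B=\frac1{n_j}\sum_{t\le n_j}\langle p_t\delta,\mu-f^*\rangle .$$
Least squares ensures $\sum_t\xi_t(\hat f_j)\le0$, so $D-2B\le Z$.

Each function $f^*+\frac12p_t\delta$ lies in $\Phi(\mathcal F_j,\tilde U)$. Since $p_t^2\le p_t$, this gives
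$$\Delta\ge\langle p_t\delta,\mu-f^*\rangle-\tfrac14\langle p_t\delta,\delta\rangle .$$
Averaging over $t$ yields $\Delta\ge B-D/4\ge D/4-Z/2$. Assumption 1 gives $D\ge\underline p\|\delta\|^2$, so
$$\max_\pi\langle\pi,\delta\rangle^2\le\|\delta\|^2\le(4\Delta+2Z)/\underline p .\tag{5}$$

*Combining the bounds.* Lemma 1, applied to the family $\mathcal F_j\times\Pi$, gives $\mathbb E\max_\pi(\hat V_j^\pi-\langle\pi,\hat f_j\rangle)^2\le3/J^2$. Together with (3)–(5), this implies
$$\mathbb E\max_\pi(\hat V_j^\pi-V^\pi)^2\le C(e_j-e_{j+1}+1/J).$$
Average over $j$ and apply Jensen's inequality. The differences telescope, leaving $\mathrm{MSE}\le C(K+1)/J$. ∎

### Proof of Theorem 3

**Part 1.** Let $J=2L+2$, $\gamma_j=3^{j-J}/2$ for $0\le j\le J$, and $B=\lceil16K^2/\gamma_0^2\rceil$. If $r$ is below any fixed threshold $r_0(L)$, then $(N+1)/T\ge(2r_0)^{-L}$, and Theorem 1 gives the claim. We may therefore take $r$ large.

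Put $v=\lfloor(r-1)/(2B)\rfloor$ and $t_0=0$. For $j\ge1$, put
$$t_j=v^{j-1}\Big\lfloor\frac{N+r-1}{2B}\Big\rfloor,\qquad k_j=2t_j .$$
For large $r$, we have $v\ge\sqrt{2r}\ge4B$ and $t_1\ge\max\{v,(N+1)/(4B)\}$. Hence $t_J\ge(N+1)(2r)^L\ge T$. *Phase $j$* consists of the records $t_{j-1}<t\le t_j$. At least $Bk_j$ unrecorded rounds precede it.

*The prior.* A context is a uniform tuple $(\sigma_j,z_j)_{j=1}^J$ with $\sigma_j\in\{\pm1\}$ and $z_j\in\mathbb F_2^{k_j}$. Draw a sign $S$ and vectors $\theta_j\in\mathbb F_2^{k_j}$ uniformly. Set
$$b_0=S,\qquad b_j(x)=\sigma_j(-1)^{\theta_j\cdot z_j},\qquad g=\sum_{j=0}^J\gamma_jb_j .$$
Then $|g|\le1$ and $V=(1+\gamma_0S)/2$. The partial sum $w_j=\sum_{i<j}\gamma_ib_i$ satisfies $|w_j|\le\gamma_j/2$.

*The algorithm.* It plays uniformly in unrecorded rounds. In such a round, the product of the signed reward and $\sigma_j(-1)^{\theta\cdot z_j}$ has mean $\gamma_j/K$ if $\theta=\theta_j$, and zero otherwise. Before phase $j$, the algorithm estimates $\theta_j$ by maximizing the average of this product over $Bk_j$ unrecorded rounds. By Hoeffding's inequality, it errs with probability at most
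$$2^{k_j+1}e^{-Bk_j\gamma_0^2/(8K^2)}\le2^{1-k_j}.$$
It estimates $S$ before phase 1 by the sign of the average signed reward, with error probability at most $2^{1-k_1}$. At records in phase $j$, it uses these estimates to mask $w_j$ with $\gamma_jb_j$.

*The law of the log.* Consider the ideal run in which the true values replace the estimates. Condition on the recorded contexts. Except with probability $\sum_j2^{-t_j}$, for every $j$ the vectors $z_j$ in phases $1,\dots,j$ are linearly independent. The values of $b_j$ on these records are then independent fair signs.

The probability of the log is a product with one factor $\varphi$ per record. Average it over $\theta_J,\dots,\theta_1$ in that order. We claim that just before $\theta_j$ is averaged, records after phase $j$ have factor $\varphi(0,0)$, and all other records have their original tilts and mean $w_j+\gamma_jb_j$.

This holds for $j=J$. Averaging over $\theta_j$ turns each factor of phase $j$ into $\varphi(0,0)$, by Lemma 2. It also deletes $\gamma_jb_j$ from the means in earlier phases, because their tilts do not involve $b_j$ and $\varphi$ is affine in the mean. The claim follows by induction.

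At the end every factor is $\varphi(0,0)$, so the log is independent of $S$. The exceptional probabilities total at most $5J2^{-v}\le\frac14$ for large $r$. Lemma 3 gives $R\ge\gamma_0^2/16$.

**Part 2.** Theorem 1 covers bounded $T$, so let $\ell=\lceil\log_2T\rceil$ be large. Set
$$W=50\ell^2,\quad d=\ell W,\quad q=1-e^{-1/(16Wd)},\quad M=\ell^{18},\quad\beta=\frac K{qM}\asymp\ell^{-13}.$$

*The prior.* For each *level* $j=j_0,\dots,\ell$, where $j_0=\lceil4\log_2\ell\rceil$, the context has $W$ coordinates. A coordinate $i$ of level $j$ consists of a uniform sign $\sigma_i$ and a uniform *cell* $z_i\in\{1,\dots,d2^j\}$. There are at most $d$ such coordinates, all independent. Add a coordinate $i=0$ with $\sigma_0=1$ and a single cell.

Give each cell $M$ independent fair signs. Call the first sign $a_i(z)$ and their sum $B_i(z)$. Let
$$g(x)=\beta\sum_i\sigma_iB_i(z_i),$$
clipped to $[-1,1]$. Let $\mathcal E$ be the event that all $|B_i(z)|\le1/(8\beta d)$. There are at most $d^22^\ell+1$ cells, and $\beta^2d^2M\asymp\ell^{-2}$. Hoeffding's inequality therefore gives $\Pr(\mathcal E)\to1$.

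On $\mathcal E$, we have $|g|\le\frac14$ without clipping, and
$$V=V_0+\beta S/2,\qquad S=a_0,\qquad V_0=\tfrac12\big(1+\beta(B_0-a_0)\big).$$

*The algorithm can simulate the first signs.* Given the sums $B_i(z)$, which determine $G$, the signs $a_i(z)$ are independent with means $B_i(z)/M$. We show that unrecorded rounds supply signs with this law.

Since $r\ge2$, each record is immediately preceded by an unrecorded round, in which play is uniform. Divide the rounds preceding records $2^{j-2}<t\le2^{j-1}$ among the $W$ coordinates of level $j$, giving each $\lfloor2^{j-2}/W\rfloor$ rounds. For each coordinate, the algorithm uses its seed to read a Poisson number of these rounds, with mean $2^{j-4}/W\ge c\ell^2$. The probability that any coordinate runs out of rounds tends to zero.

With Poisson counts, the cells are hit independently, each with probability $q$. For a cell that is hit, take $\sigma_i$ times the signed reward at the first hit. On $\mathcal E$, this has mean $\beta B_i(z)/K$. For any other cell, take a fair sign. For coordinate 0, take the signed reward just before the first record with probability $q$, and a fair sign otherwise.

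Given $G$, the resulting signs are independent, with means $q\beta B_i(z)/K=B_i(z)/M$. They are also independent of the recorded contexts and potential rewards. Up to $o(1)$ in total variation, we may thus assume that the algorithm holds $S$ from the start, and holds the signs $a_i(z)$ of level $j$ after record $2^{j-1}$.

*The tilts.* The first $2^{j_0-1}\le\ell^4$ records have no tilt. A coordinate of level $j$ *collides* at record $t$ if its cell already appeared in a record $t'\le\min\{t-1,2^j\}$.

For $2^{j-1}<t\le2^j$, let $I_t$ be the set of level-$j$ coordinates that do not collide. We say that their current cells are *spent* at $t$. A cell can be spent only at its first appearance in the log. Let $O_t$ be the set of coordinates whose current cells were spent before $t$. All of these collide. Evaluating at the context of record $t$, the algorithm masks
$$w_t=\beta S+\beta\sum_{i\in O_t}\sigma_ia_i(z_i)\qquad\text{with}\qquad\nu_t=\beta\sum_{i\in I_t}\sigma_ia_i(z_i).$$

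Given earlier contexts, the coordinates collide independently, each with probability at most $1/d$. Except with probability $T/(2\ell)!\to0$, every record has fewer than $2\ell$ collisions. Then $|w_t|\le2\ell\beta$ and $|I_t|\ge48\ell^2$. Khintchine's inequality gives $\mathbb E|\nu_t|\ge\beta\sqrt{|I_t|/3}\ge4\ell\beta$, as Lemma 2 requires.

*The law of the log.* Condition on the recorded contexts, and on all signs except $S$ and the first signs of spent cells. This determines $V_0$. The unclipped mean at record $t$ is $u_t+w_t+\nu_t$, where $u_t$ is also determined. For the untilted records, read $w_t=\beta S$ and $\nu_t=0$.

With probability tending to one, the collision bound holds and all $|u_t|\le\frac12$. The latter is implied by $\mathcal E$, because $\beta(d+1)\le\frac14$. In that case no record is affected by clipping, whatever the remaining signs are.

Average over the signs spent at $t$, for $t=T,T-1,\dots$ in turn. These signs enter no earlier record, and the later factors have already been replaced by $\varphi(0,u_{t'})$. By Lemma 2, the factor of record $t$ becomes $\varphi(0,u_t)$.

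Only the untilted records still depend on $S$, through their means $u_t+\beta S$. Deleting $\beta S$ changes their law by at most $\beta\ell^4\to0$ in total variation. Lemma 3 applies with $\alpha=o(1)$ and $\eta=\beta/2$. It gives $R\ge c\beta^2\ge c'(\log T)^{-26}$. ∎

### Proof of Corollary 1

For one algorithm and one policy, $H=N+1$. For each fixed $J$,
$$(5KrJ^2)^J\le(2r)^{J+J\log_2(5KJ^2)} .$$
If $\log(T/(N+1))/\log(2r)\to\infty$, Theorem 2 therefore applies eventually for every $J$, and $R\to0$. Otherwise the ratio is bounded above along a subsequence, on which Part 1 of Theorem 3 bounds $R$ away from zero.

For fixed $r$ and $N\le\sqrt T$, the choice $J=\lfloor\log T/(5\log\log T)\rfloor$ meets the condition of Theorem 2 for large $T$. This gives the stated upper bound. The lower bound is Part 2 of Theorem 3. ∎
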